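\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Group Strategyproof Profit Sharing in Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching game, the vertices of an edge-weighted graph are players, and a coalition earns the weight of a best matching among its members.
The usual way to share this profit without inviting collusion is through a population monotonic allocation scheme.
Exact schemes rarely exist, and approximate ones lose a factor linear in the number $n$ of players.
In this paper, we study the whole class of deterministic group strategyproof mechanisms in which payments are nonnegative, participation is voluntary, and every player can secure participation.
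For matching games with weights $1$ and $h\geq 1$, we show that the best worst-case budget balance factor is $\Theta(1+\min\{h,n/h\})$.
Thus no constant factor is possible, and the tight bound for two weights is $\Theta(\sqrt n)$.
On bipartite graphs with arbitrary weights, a mechanism that pays only one side achieves factor $2$.
For hypergraph matching games with hyperedges of unrestricted size, we prove a lower bound of $\Omega(n/\log n)$, so equal sharing is optimal up to a logarithmic factor.

\medskip
\noindent\textbf{JEL Classification:} C71, C78, D82.
\end{abstract}

\section{Introduction}

Matching games model markets in which value is created by pairs and can be transferred freely.
The players are the vertices of an edge-weighted graph, and a coalition earns the largest weight of a matching formed by its members.
A familiar illustration is a tennis club that sends doubles teams to a tournament, with edge weights recording expected prize money \cite{EK01}.
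Suppose that each member also has a private cost of attending.
The club asks for these costs, decides who attends, and divides the prize money.
It would like to pay out most of the money, and it would like no group of members to gain by misreporting.
These two requirements are called \emph{budget balance} and \emph{group strategyproofness}.
Following common usage, we call a matching game \emph{simple} if all weights equal $1$, and an \emph{assignment game} if the graph is bipartite.

When the participants are fixed, profit sharing in matching games is well understood.
Shapley and Shubik \cite{SS71} prove that every assignment game has a core allocation.
Deng et al.\ \cite{DIN99} determine when a general matching game has one.
Vazirani \cite{Vazi22} shows that a $2/3$-approximate core allocation always exists.
Further results are surveyed by Benedek et al.\ \cite{BBJPY23}.

When the participants vary, the classical tool is a population monotonic allocation scheme \cite{Spru90}, under which no player's payoff falls when others join.
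Moulin \cite{Moul99} and Moulin and Shenker \cite{MS01} turn every such scheme into a group strategyproof mechanism.
For matching games, this approach yields very little.
Xiao and Fang \cite{XF21} prove that a scheme exists only if each component of the graph is a double-star whose central edge is sufficiently heavy.
Solymosi \cite{Soly22} independently obtains the bipartite case.
Immorlica et al.\ \cite{IMM08} show that approximation does not help, as monotonic payoffs can be forced to distribute only an $O(1/n)$ fraction of the profit, even in simple matching games with $n$ players.

These results do not decide whether the profit can be shared in a group strategyproof way, since monotonicity is not necessary for that.
The wider class of mechanisms has been studied mainly for cost sharing.
Bleischwitz et al.\ \cite{BMST07} improve on monotonic schemes for symmetric subadditive costs.
Pountourakis and Vidali \cite{PV12} characterize all group strategyproof mechanisms by a condition called fence monotonicity.
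They also rule out a constant factor for a family of non-monotone cost functions on three players.
Immorlica and Pountourakis \cite{IP12} achieve exact budget balance for unweighted edge cover games, where monotonic schemes cannot, and give a set cover game in which no group strategyproof mechanism recovers more than $18/19$ of the cost.
We know of no earlier super-constant lower bound for matching games that applies to all group strategyproof mechanisms.

In this paper, we prove such a bound and show that it is tight for games with two weights.
We use the standard model, in which mechanisms are deterministic, payments are nonnegative, participation is voluntary, every player can secure participation, and indifferent players may take part in a collusion.
A mechanism has factor $\alpha$ if it always pays out at most the profit of the selected coalition and at least a $1/\alpha$ fraction of it.
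\begin{itemize}
\item[--] For matching games with weights $1$ and $h\geq1$, the best worst-case factor is $\Theta(1+\min\{h,n/h\})$ (Theorem \ref{thm:main}).
In particular, some matching games force a factor $\Omega(\sqrt n)$.
With $d$ distinct weights, factor $O(n^{1-1/d})$ is achievable (Corollary \ref{cor:d}).
\item[--] Every assignment game admits factor $2$, whatever its weights (Theorem \ref{thm:assign}).
The mechanism pays only one side of the market.
If payments must also lie in an approximate core, some assignment games force a factor $\Omega(n^{1/3})$ (Theorem \ref{thm:stable}).
\item[--] For hypergraph matching games with hyperedges of unrestricted size, the best worst-case factor lies between $\Omega(n/\log n)$ and $n$ (Theorem \ref{thm:hyper}).
\end{itemize}
For graphs with arbitrarily many distinct weights, we do not close the gap between $\sqrt n$ and $n$.

The rest of the paper proceeds as follows.
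Section \ref{sec:pre} introduces the games and the mechanisms.
Section \ref{sec:bb} establishes the tight bound for two weights.
Section \ref{sec:var} treats assignment games and hypergraph matching games.
Section \ref{sec:dis} discusses the scope of the results and some open questions.

\section{Preliminaries}
\label{sec:pre}

A \emph{profit game} $\Gamma=(N,\gamma)$ has a set $N$ of $n$ players and a function $\gamma:2^N\to\mathbb R$ with $\gamma(\emptyset)=0$.
In all our games $\gamma$ is nondecreasing under inclusion.
Given a simple graph $G=(V,E;w)$ with positive edge weights, the \emph{matching game} $\Gamma_G$ has $N=V$, and $\gamma(S)$ is the maximum weight of a matching in $G[S]$.
A \emph{hypergraph matching game} is defined in the same way on a weighted hypergraph, where a matching is a family of pairwise disjoint hyperedges.
We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

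An \emph{allocation scheme} specifies a vector $x_S=(x_{S,i})_{i\in S}$ for every coalition $S$.
We write $x_S(T)=\sum_{i\in T}x_{S,i}$ for $T\subseteq S$.
A scheme is \emph{monotonic} if $x_{S,i}\leq x_{T,i}$ whenever $i\in S\subseteq T$.
It is a \emph{population monotonic allocation scheme} (\emph{PMAS}) if, in addition, $x_S(S)=\gamma(S)$ for every $S$.

Each player $i$ has a private cost $c_i\in\mathbb R$ of participating.
A \emph{mechanism} maps each vector of bids $b\in\mathbb R^N$ to a selected coalition $S(b)$ and to payments $p_i(b)$ for $i\in S(b)$.
The utility of $i$ is $p_i(b)-c_i$ if $i$ is selected and $0$ otherwise.
Every mechanism is required to satisfy the following conditions:
\begin{itemize}
\item[--] \emph{nonnegative bounded payments}: $0\leq p_i(b)\leq K$ for some constant $K$;
\item[--] \emph{voluntary participation}: $p_i(b)\geq b_i$ for $i\in S(b)$;
\item[--] \emph{sovereignty}: every player has a bid that guarantees selection.
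\end{itemize}
A mechanism is \emph{group strategyproof} (\emph{GSP}) if no coalition can, by misreporting while the others bid their costs, make one of its members better off and none worse off.
A truthful player who gains can always be added to the coalition, so this is equivalent to the following condition.
\begin{itemize}
\item[$(\star)$] Let $c$ be the true costs. If no player $i$ with $b_i\neq c_i$ is worse off under the bids $b$ than under the bids $c$, then no player is better off under $b$ than under $c$.
\end{itemize}
For $\alpha\geq1$, a mechanism is \emph{$\alpha$-budget balanced} if
\[
\gamma(S(b))/\alpha\leq\sum_{i\in S(b)}p_i(b)\leq\gamma(S(b))\qquad\text{for every } b.
\]
In this case we may take $K=\gamma(N)$.
Every nonnegative monotonic scheme gives the payments of a GSP mechanism, which starts from $N$ and repeatedly removes a player whose bid exceeds the current payoff \cite{Moul99,MS01}.

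This is the profit sharing form of the model in \cite{PV12}.
Our lower bounds also hold if costs are nonnegative and a bid of $0$ guarantees selection.
Indeed, such a mechanism extends to all bids by reading negative bids as $0$.
A profitable deviation in the extension stays profitable when negative costs are replaced by $0$, so the extension is GSP.

\section{Bounding budget balance}
\label{sec:bb}

We first derive properties of all GSP mechanisms in Subsection \ref{sub:prop},
then construct graphs that obstruct budget balance in Subsection \ref{sub:obs},
and finally match the resulting bound with a mechanism in Subsection \ref{sub:tight}.

\subsection{Fundamental properties}
\label{sub:prop}

Throughout this subsection, $\mathcal M$ is a GSP mechanism.
Lemma \ref{lem:basic} is standard \cite{Moul99,IMM08}.
Lemmas \ref{lem:pair} and \ref{lem:interval} are due to Pountourakis and Vidali \cite{PV12}, as they follow from the first two conditions of fence monotonicity.
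To keep the paper self-contained, we give short proofs based on eliminating one player at a time.

We write $\infty$ for a fixed bid larger than $K$.
Let $e^S$ be the bid vector with entries $-1$ on $S$ and $\infty$ elsewhere.
Let $\varphi_i(b)$ be the utility of $i$ when both the bids and the costs are $b$.

\begin{lemma}
\label{lem:basic}
The following statements hold.
\begin{enumerate}[label={\upshape(\roman*)}]
\item Each player $i$ has a \emph{threshold} $t_i(b)\in[0,K]$ that does not depend on $b_i$.
The player is selected if $b_i<t_i(b)$, is not selected if $b_i>t_i(b)$, and is paid $t_i(b)$ whenever selected.
\item Let $b'$ differ from $b$ only in the bid of $j$.
If $b_j=t_j(b)$, or if both $b_j$ and $b'_j$ are less than $t_j(b)$, then $\varphi_k(b')\leq\varphi_k(b)$ for all $k\neq j$.
\item There is an allocation scheme $(x_S)$ such that $p_i(b)=x_{S(b),i}$ for all $b$ and all $i\in S(b)$.
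\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix the bids of the other players.
By sovereignty, some bid gets $i$ selected.
By $(\star)$, all such bids give the same payment $t_i(b)$, and $i$ must be selected when $b_i<t_i(b)$.
Voluntary participation excludes selection when $b_i>t_i(b)$.

(ii) With true costs $b$, player $j$ has the same utility under $b$ and $b'$. Now apply $(\star)$.

(iii) By (i), the bids $e^S$ select $S$. Let $x_S$ be the resulting payments, and let $b$ be any bid vector selecting $S$.
Starting from $e^S$, change the bid of each $i\in S$ with $b_i<x_{S,i}$ to $b_i$, one player at a time, and call the result $g$.
By (ii), applied in both directions, each change preserves the utilities of the other players.
Hence all members of $S$ keep their thresholds and have positive utility, so $g$ selects $S$ and pays $x_S$.

A player with $b_i\neq g_i$ either lies outside $S$ or satisfies $x_{S,i}\leq b_i\leq p_i(b)$.
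Thus $(\star)$ with true costs $g$ gives $p_i(b)\leq x_{S,i}$ for all $i\in S$.
Then $(\star)$ with true costs $b$ and bids $e^S$ gives equality.
\end{proof}

From now on, $(x_S)$ denotes the scheme of the mechanism under consideration.
Since every coalition is selected by some bids, $\alpha$-budget balance means that $\gamma(S)/\alpha\leq x_S(S)\leq\gamma(S)$ for all $S$.
We call $j$ \emph{indifferent} at $b$ if $b_j=t_j(b)$.
The next lemma says that if the presence of $k$ helps $j$, then the presence of $j$ does not hurt $k$.

\begin{lemma}[Pair property]
\label{lem:pair}
Let $j,k\in S$ be distinct. If $x_{S,j}>x_{S-k,j}$, then $x_{S,k}\geq x_{S-j,k}$.
\end{lemma}

\begin{proof}
Suppose that $x_{S,k}<x_{S-j,k}$.
Let $b$ agree with $e^S$ outside $\{j,k\}$, and choose
\[
x_{S-k,j}<b_j<x_{S,j},\qquad x_{S,k}<b_k<x_{S-j,k}.
\]
By voluntary participation, $b$ selects neither $S$ nor $S-k$, so $j$ is not selected.
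If $j$ bid $\infty$, then $k$ would have positive utility.
By $(\star)$, player $k$ has positive utility at $b$ as well.
Hence $b$ selects $S-j$ and $t_k(b)=x_{S-j,k}$.

Obtain $c$ from $b$ by lowering the bid of $k$ to $x_{S,k}$.
Player $k$ is still paid $x_{S-j,k}\neq x_{S,k}$, so $j$ is still not selected, and $t_j(c)\leq b_j$.
Now lower the bid of $j$ to $-1$.
Then $j$ is paid $t_j(c)$ and $k$ is indifferent.
Comparing with $e^S$ by Lemma \ref{lem:basic}(ii) gives $t_j(c)\geq x_{S,j}>b_j$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:indiff}
If $j$ is indifferent at $b$ and $b'$ differs from $b$ only in the bid of $j$, then $t_k(b)\geq t_k(b')$ for all $k\neq j$.
\end{lemma}

\begin{proof}
Fixing all bids outside $\{j,k\}$ yields a GSP mechanism for these two players.
In its scheme, let $a_j,a_k$ be their payments when selected alone, and let $s_j,s_k$ be their payments when selected together.
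Then $b_j\in\{a_j,s_j\}$ and $t_k(b')\in\{a_k,s_k\}$.
Moreover, $t_k(b)$ is the payment of $k$ when $j$ bids $b_j$ and $k$ bids $-1$.
At these bids the threshold of $j$ is $s_j$.

If $b_j=s_j$, the claim follows from Lemma \ref{lem:basic}(ii).
If $b_j=a_j<s_j$, then $t_k(b)=s_k$, and Lemma \ref{lem:pair} gives $s_k\geq a_k$.
If $b_j=a_j>s_j$, then $t_k(b)=a_k$, and Lemma \ref{lem:pair} with $j$ and $k$ exchanged gives $a_k\geq s_k$.
\end{proof}

\begin{lemma}
\label{lem:max}
Let $F\subseteq N$ and fix the bids outside $F$.
For $i\in N$, let $\beta_i$ be the maximum of $t_i$ over all bids of the players in $F$.
If every $j\in F$ bids $\beta_j$, then every $i\in N$ has threshold $\beta_i$.
\end{lemma}

\begin{proof}
The maxima exist, since thresholds take finitely many values by Lemma \ref{lem:basic}(iii).

For a player $j$, define a mechanism $\mathcal M^j$ on $N-j$ as follows.
Given bids $b_{-j}$, run $\mathcal M$ with $j$ bidding the threshold $t_j(b_{-j})$, and ignore $j$ in the outcome.
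The three conditions on mechanisms are inherited from $\mathcal M$.
We claim that $\mathcal M^j$ is GSP.
Suppose that a coalition profits from the bids $b_{-j}$ at true costs $c_{-j}$, and let $\tau=t_j(b_{-j})$.
By Lemma \ref{lem:basic}(ii), the truthful utility of each $k\neq j$ in $\mathcal M$ at $(\tau,c_{-j})$ is at most the truthful utility of $k$ in $\mathcal M^j$ at $c_{-j}$.
So the same coalition profits in $\mathcal M$ from the bids $(\tau,b_{-j})$ at true costs $(\tau,c_{-j})$, which is impossible.

Let $t^j_k$ be the threshold of $k$ in $\mathcal M^j$.
Letting $k$ bid $-1$ and applying Lemma \ref{lem:indiff}, we get
\begin{equation}
\label{eq:reduce}
t^j_k(b_{-j})=\max_{b_j}\,t_k(b_j,b_{-j}).
\end{equation}
By the same lemma, this maximum is attained when $j$ is indifferent.

We now use induction on $|F|$, over all GSP mechanisms. The case $F=\emptyset$ is trivial.
Take $j\in F$, and let $b$ be the bid vector in which every $k\in F-j$ bids $\beta_k$ and $j$ is indifferent.
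By \eqref{eq:reduce}, the numbers $\beta_i$ with $i\neq j$ are the same for $(\mathcal M,F)$ and for $(\mathcal M^j,F-j)$.
So the induction hypothesis gives $t_i(b)=t^j_i(b_{-j})=\beta_i$ for all $i\neq j$.

It remains to show that $t_j(b)=\beta_j$, as $b$ is then the bid vector in the statement.
This is clear if $F=\{j\}$.
Otherwise take $k\in F-j$.
We have just shown that $k$ is indifferent at $b$, so $t_j(b)=t^k_j(b_{-k})$.
The right side does not depend on the bid of $j$, and it equals $\beta_j$ by the induction hypothesis for $(\mathcal M^k,F-k)$.
\end{proof}

For $L\subseteq U\subseteq N$, let $[L,U]=\{S:L\subseteq S\subseteq U\}$.
The \emph{best payoff} of $i\in U$ in this interval is $\max\{x_{T,i}: T\in[L,U],\ i\in T\}$.

\begin{lemma}[Interval property]
\label{lem:interval}
Every interval $[L,U]$ contains a coalition $S$ in which each member receives their best payoff in $[L,U]$.
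If $L=\emptyset$, then $S$ can be chosen to contain any prescribed player $z\in U$.
\end{lemma}

\begin{proof}
Let the players in $L$ bid $-1$, let those outside $U$ bid $\infty$, and apply Lemma \ref{lem:max} with $F=U\setminus L$.
As the bids in $F$ vary, the selected coalitions are exactly those in $[L,U]$.
Hence $\beta_i$ is the best payoff of $i$ for every $i\in U$.
When each $j\in F$ bids $\beta_j$, every selected player $i$ is paid $\beta_i$.

If $L=\emptyset$, lower the bid of $z$ to $-1$.
Then $z$ is selected and paid $\beta_z$.
Every other selected player $i$ is paid at least the bid $\beta_i$, and therefore exactly $\beta_i$.
\end{proof}

Budget balance restricts only the total payment, so a mechanism might try to give the profit of an edge to unrelated players.
The next lemma shows that this is impossible when the edge dominates the rest of the coalition.
It holds for every nondecreasing $\gamma$.

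\begin{lemma}[Edge property]
\label{lem:edge}
If $\mathcal M$ is $\alpha$-budget balanced and $u,v\in S$ are distinct, then
\[
x_{S,u}+x_{S,v}\geq\gamma(\{u,v\})/\alpha-\gamma(S-u)-\gamma(S-v).
\]
\end{lemma}

\begin{proof}
We use induction on $|S|$.
Suppose first that some $k\in S\setminus\{u,v\}$ has $x_{S,k}>\max\{x_{S-u,k},x_{S-v,k}\}$.
Lemma \ref{lem:pair} gives $x_{S,u}\geq x_{S-k,u}$ and $x_{S,v}\geq x_{S-k,v}$.
The claim then follows from the induction hypothesis for $S-k$, because $\gamma$ is nondecreasing.

Otherwise $x_{S,k}\leq x_{S-u,k}+x_{S-v,k}$ for every $k\in S\setminus\{u,v\}$.
These players together receive at most $\gamma(S-u)+\gamma(S-v)$, whereas $x_S(S)\geq\gamma(\{u,v\})/\alpha$.
\end{proof}

\subsection{Obstructions}
\label{sub:obs}

Our lower bound comes from a conflict between two roles of a vertex.
If the vertices of a set $X$ are well paid for heavy edges, then their light edges can generate almost no payment for their neighbors.

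\begin{lemma}
\label{lem:conflict}
Let $X$ and $Z$ be disjoint independent sets of $G$, and let $u\notin X\cup Z$.
Assume that edges between $X$ and $Z$ have weight at most $1$, and that edges incident to $u$ have weight at most $h$, where $h\geq 0$.
Consider an $\alpha$-budget balanced GSP mechanism for $\Gamma_G$ with $x_{Z+u+v,\,v}\geq1$ for all $v\in X$.
Then $x_{X\cup Z'}(Z')\leq h$ for every $Z'\subseteq Z$.
\end{lemma}

\begin{proof}
Let $S$ be given by Lemma \ref{lem:interval} for $L=Z'$ and $U=(X\cup Z)+u$, and let $q=|S\cap X|$.
For each $v\in X$, the coalition $Z+u+v$ lies in $[L,U]$. Hence $x_S(S\cap X)\geq q$.
A matching in $G[S]$ has at most one edge incident to $u$.
Each of its other edges has weight at most $1$ and an endpoint in $S\cap X$.
Hence $\gamma(S)\leq h+q$, and so $x_S(Z')\leq h$.
Since $X\cup Z'$ also lies in $[L,U]$, we have $x_{X\cup Z'}(Z')\leq x_S(Z')\leq h$.
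\end{proof}

We now force this conflict on both sides of a large matching at once.
For an integer $m\geq1$ and a real $h\geq1$, let $G_{m,h}$ be the complete $6$-partite graph whose classes have size $m$ and form two triples $A_1,A_2,A_3$ and $B_1,B_2,B_3$.
An edge has weight $h$ if it joins two classes of the same triple, and weight $1$ otherwise.

\begin{lemma}
\label{lem:lower}
If the matching game on $G_{m,h}$ has an $\alpha$-budget balanced GSP mechanism, then $\alpha\geq\frac14\min\{h,m/h\}$.
\end{lemma}

\begin{proof}
Assume that $\alpha\leq h/4$. We show that $\alpha\geq m/(4h)$.

Let $X$ and $Y$ be classes from different triples.
Call $X$ \emph{good for} $Y$ if there are a vertex $u$ in another class of the triple of $X$ and a set $X^*\subseteq X$ such that
\[
|X^*|\geq m/2\qquad\text{and}\qquad x_{Y+u+v,\,v}\geq1\quad\text{for all } v\in X^*.
\]

We first show that, for every class $Y$, at least two classes of the other triple are good for $Y$.
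Let $X$ and $X'$ be any two classes of that triple.
For $v\in X$ and $u\in X'$, we have $\gamma(Y+u)=\gamma(Y+v)=1$.
By Lemma \ref{lem:edge}, the players $u$ and $v$ together receive at least $h/\alpha-2\geq2$ in $Y+u+v$, so one of them receives at least $1$.
After exchanging $X$ and $X'$ if necessary, the endpoint in $X$ receives at least $1$ for at least $m^2/2$ pairs.
Some $u\in X'$ occurs in at least $m/2$ of these pairs, so $X$ is good for $Y$.
Thus one of any two classes of the triple is good for $Y$, as claimed.

Next we find two classes that are good for each other.
Among the nine pairs $(A_i,B_j)$, at least six have $A_i$ good for $B_j$, and at least six have $B_j$ good for $A_i$.
Hence some pair $(X,Y)$ has both properties.
Let $X^*\subseteq X$ and $Y^*\subseteq Y$ be the corresponding subsets, and let $T=X^*\cup Y^*$.

Finally, Lemma \ref{lem:conflict}, applied to $X^*$ with $Z=Y$ and $Z'=Y^*$, gives $x_T(Y^*)\leq h$.
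By symmetry, $x_T(X^*)\leq h$.
Since $G_{m,h}[T]$ is complete bipartite, $\gamma(T)\geq m/2$.
Therefore $m/(2\alpha)\leq x_T(T)\leq2h$.
\end{proof}

\subsection{A tight bound for two weights}
\label{sub:tight}

We next construct a mechanism that posts a price and rations it by a priority matching, a notion familiar from kidney exchange \cite{RSU05}.
For a single weight, the following lemma amounts to the edge cover theorem of Immorlica and Pountourakis \cite{IP12}, because the unweighted edge cover cost of $S$ is $|S|$ minus the matching number of $G[S]$.
What we add is the treatment of several weight levels.

\begin{lemma}
\label{lem:upper}
Let $0=z_0<a_1\leq z_1<a_2\leq z_2<\dots<a_r\leq z_r$, and assume that every edge weight of $G$ lies in some interval $[a_k,z_k]$.
Then $\Gamma_G$ has a polynomial-time $\alpha$-budget balanced GSP mechanism, where
\[
\alpha=\max_{1\leq k\leq r}\frac{z_k+nz_{k-1}/2}{a_k}.
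\]
\end{lemma}

\begin{proof}
Let $H_k$ be the graph on $N$ formed by the edges with weight in $[a_k,z_k]$.
Let $T_k$ be its Tutte matrix, that is, the skew-symmetric matrix with one indeterminate for each edge.
By Tutte's theorem \cite{Tutt47}, the principal submatrix $T_k[A]$ is nonsingular if and only if $H_k[A]$ has a perfect matching.
In a skew-symmetric matrix, every column basis indexes a nonsingular principal submatrix.
Hence the column bases of $T_k[A]$ are exactly the vertex sets of maximum cardinality matchings in $H_k[A]$.

Fix an order of the players, and put $\pi_k=z_k/(2\alpha)$ for $0\leq k\leq r$.
Given bids $b$, proceed as follows.
\begin{enumerate}[label=(\arabic*)]
\item Let $k$ be the largest index for which both endpoints of some edge of $H_k$ bid at most $\pi_k$. If there is none, let $k=1$.
\item Let $A=\{i:b_i\leq\pi_k\}$.
List first the players with $b_i<\pi_k$ and then those with $b_i=\pi_k$, each group in the fixed order.
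Let $B$ be the column basis of $T_k[A]$ chosen greedily along this list.
\item Select the members of $B$ and pay each $\pi_k$.
Select every other player $i$ with $b_i\leq\pi_{k-1}$ and pay each $\pi_{k-1}$.
\end{enumerate}
This is a mechanism, with the bid $0$ guaranteeing selection.
The set $B$ can be found as the vertex set of a maximum weight matching in $H_k[A]$, where an edge joining the $s$-th and $t$-th listed players has weight $2^{-s}+2^{-t}$.

We first verify budget balance.
Let $S$ be the selected coalition, let $\nu=|B|/2$, and let $P$ be the total payment. Then
\[
\alpha P=z_k\nu+z_{k-1}(|S|/2-\nu).
\]
We have $S\subseteq A$, so by the choice of $k$ no edge of $G[S]$ is heavier than $z_k$.
A matching in $G[S]$ has at most $|S|/2$ edges, of which at most $\nu$ lie in $H_k$.
Hence $\gamma(S)\leq\alpha P$.
If $\nu\geq1$, then $\alpha P\leq(z_k+nz_{k-1}/2)\nu\leq\alpha a_k\nu\leq\alpha\gamma(S)$.
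If $\nu=0$, then $k=1$ and $P=0$.

We now verify $(\star)$.
Let $k,A,B$ arise from the true costs $c$.
Let $k',A',B'$ arise from bids $b$ under which no misreporting player is worse off.
All true utilities under $b$ are nonnegative, so $c_i\leq\pi_{k'}$ for every $i\in B'$.
If $k'>k$, then $B'$ contains an edge of $H_{k'}$, contrary to the choice of $k$. Hence $k'\leq k$.

Suppose that a player $j$ is better off under $b$.
The truthful utility of $j$ is at least $\max\{0,\pi_{k-1}-c_j\}$.
It follows that $k'=k$, $j\in B'\setminus B$ and $c_j<\pi_k$.
In particular, $B'\subseteq A\cap A'$.
Let $W$ consist of the members of $B$ listed before $j$ in the truthful run.
On the rows $A$, column $j$ of $T_k$ is a linear combination of the columns in $W$.

Each $i\in W$ has $c_i<\pi_k$ and precedes $j$ in the fixed order.
If $i\in W\setminus B'$, then $i$ is worse off under $b$ and so bids truthfully.
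Thus $i$ is listed before $j$ under $b$ as well.
As $i$ is rejected by the greedy choice, column $i$ is a linear combination of the columns in $B'-j$ on the rows $A'$.
Restricting all these relations to the rows $B'$, we find that column $j$ of $T_k[B']$ is spanned by its other columns.
This is impossible, since $T_k[B']$ is nonsingular.
\end{proof}

Let $\alpha(n,h)$ be the infimum of all $\alpha$ such that every $n$-player matching game with weights in $\{1,h\}$ has an $\alpha$-budget balanced GSP mechanism.
We can now state the main result.

\begin{theorem}
\label{thm:main}
For all $n\geq6$ and $h\geq1$,
\[
\max\Bigl\{1,\ \frac14\min\Bigl\{h,\frac{\lfloor n/6\rfloor}{h}\Bigr\}\Bigr\}
\ \leq\ \alpha(n,h)\ \leq\ \min\Bigl\{h,\ 1+\frac{n}{2h}\Bigr\}.
\]
Hence $\alpha(n,h)=\Theta(1+\min\{h,n/h\})$.
The best factor that GSP mechanisms can guarantee for all $n$-player matching games with at most two distinct weights is $\Theta(\sqrt n)$.
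\end{theorem}

\begin{proof}
For the lower bound, add isolated vertices to $G_{\lfloor n/6\rfloor,h}$ until it has $n$ vertices.
Fixing their bids at $\infty$ turns a mechanism for this graph into one for $G_{\lfloor n/6\rfloor,h}$, so Lemma \ref{lem:lower} applies.

For the upper bound, Lemma \ref{lem:upper} gives factor $h$ with the single interval $[1,h]$.
When $h>1$, it gives factor $1+n/(2h)$ with the intervals $[1,1]$ and $[h,h]$.

Any two weights can be scaled to $1$ and $h$, and $\min\{h,n/h\}$ is largest at $h=\sqrt n$.
\end{proof}

\begin{corollary}
\label{cor:d}
Every $n$-player matching game with $d\geq1$ distinct weights has a $\frac32n^{1-1/d}$-budget balanced GSP mechanism.
\end{corollary}

\begin{proof}
Sort the distinct weights, and start a new interval whenever the ratio of two consecutive weights exceeds $n^{1/d}$.
Then $z_k/a_k\leq n^{1-1/d}$ and $z_{k-1}/a_k\leq n^{-1/d}$, so Lemma \ref{lem:upper} gives the claim.
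\end{proof}

\section{Assignment games and hypergraph matching games}
\label{sec:var}

The graph $G_{m,h}$ is not bipartite.
Subsection \ref{sub:assign} shows that this is essential, and Subsection \ref{sub:hyper} shows that large hyperedges push the lower bound close to $n$.

\subsection{Assignment games}
\label{sub:assign}

\begin{theorem}
\label{thm:assign}
Every assignment game has a polynomial-time $2$-budget balanced GSP mechanism.
\end{theorem}

\begin{proof}
Let $I$ and $J$ be the two sides of $G$, and fix an order of the edges by nonincreasing weight.
Given bids $b$, select each $i\in I$ with $b_i\leq0$, pay $i$ nothing, and call $i$ \emph{free}.
Then scan the edges.
Take the edge $ij$, where $i\in I$ and $j\in J$, if $i$ is free, $j$ is unmatched and $b_j<w_{ij}$.
In that case $i$ ceases to be free, and $j$ is selected and paid $w_{ij}$.
At the end, select each unmatched $j\in J$ with $b_j\leq0$ and pay $j$ nothing.
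This is a mechanism, and its total payment is the weight $w(M)$ of the matching $M$ of edges taken.

We first verify budget balance.
Let $S$ be the selected coalition. Clearly $w(M)\leq\gamma(S)$.
Consider an edge $ij$ of $G[S]$.
If $b_j<w_{ij}$, then $ij$ is taken unless one of its endpoints was matched earlier.
If $b_j\geq w_{ij}>0$, then $j$, being selected, is matched by an edge of weight greater than $b_j$.
In both cases $ij$ meets an edge of $M$ of weight at least $w_{ij}$.
Each edge of $M$ meets at most two edges of any matching, so $\gamma(S)\leq2w(M)$.

We now verify $(\star)$.
Compare the run on the true costs $c$ with a run on bids $b$ under which no misreporting player is worse off.
We claim that at every step, each vertex that is free under $b$ is free under $c$.
This holds at the start, since a player $i\in I$ with $b_i\leq0<c_i$ would have negative utility.

At the first failure, the truthful run takes an edge $ij$, while the other run skips it although $i$ is free there.
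Thus $c_j<w_{ij}$.
Player $j$ was not matched earlier under $b$.
Otherwise its partner $i'$ would have been free under $c$ at that time, with $w_{i'j}\geq w_{ij}>c_j$, and the truthful run would have taken $i'j$.
Hence $b_j\geq w_{ij}>c_j$.
So $j$ misreports and is never matched under $b$.
The utility of $j$ is then at most $\max\{0,-c_j\}<w_{ij}-c_j$, a contradiction.
This proves the claim.

A player $i$ who is paid nothing under $b$ has utility at most $\max\{0,-c_i\}$, which truthful bidding also provides.
Suppose that $j\in J$ is matched under $b$ by the edge $ij$.
By the claim, $i$ is free when the truthful run scans $ij$.
So either $c_j\geq w_{ij}$, or the truthful run pays $j$ at least $w_{ij}$.
In neither case is $j$ better off under $b$.
\end{proof}

Since this mechanism pays only one side, its payments can be far from the core.
Call a GSP mechanism \emph{$\alpha$-stable} if $x_S(S)\leq\gamma(S)$ and $x_S(T)\geq\gamma(T)/\alpha$ for all $T\subseteq S\subseteq N$.
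This implies $\alpha$-budget balance.

Exact stability leads back to population monotonicity.
By Lemma \ref{lem:interval} for $[S,S+j]$, the arrival of $j$ either weakly raises all payoffs in $S$ or weakly lowers them all.
For a $1$-stable mechanism we have $x_{S+j}(S)\geq\gamma(S)=x_S(S)$, so no payoff falls.
Thus a matching game has a $1$-stable GSP mechanism exactly when it has a PMAS, that is, on the graphs characterized by Xiao and Fang \cite{XF21}.
Approximate stability is also limited, even on bipartite graphs.

\begin{theorem}
\label{thm:stable}
For every integer $t\geq2$, there is an assignment game with two weights and $n=8t^3+4t^2$ players for which every $\alpha$-stable GSP mechanism has $\alpha>t/2=\Omega(n^{1/3})$.
\end{theorem}

\begin{proof}
Take independent sets $X,X'$ of size $4t^3$ and $Y,Y'$ of size $2t^2$.
Join $X$ completely to $X'$ with weight $t$.
Join $X$ completely to $Y$, and $X'$ completely to $Y'$, with weight $1$.
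The graph is bipartite, and $Z=Y\cup Y'$ is independent.

Suppose that $\alpha\leq t/2$.
For $v\in X$ and $u\in X'$, stability implies that one of $u,v$ receives at least $1$ in $Z+u+v$.
By averaging and symmetry, there are $u\in X'$ and $X^*\subseteq X$ with $|X^*|\geq2t^3$ and $x_{Z+u+v,\,v}\geq1$ for all $v\in X^*$.
For $T=X^*\cup Z$, Lemma \ref{lem:conflict} gives $x_T(Z)\leq t$.

On the other hand, $\gamma(T)\leq|Y|=2t^2$, so some $v\in X^*$ has $x_{T,v}\leq1/t$.
Every $y\in Y$ is adjacent to $v$, so stability gives $x_{T,y}\geq1/\alpha-1/t\geq1/t$.
Hence $x_T(Z)\geq2t$, a contradiction.
\end{proof}

\subsection{Hypergraph matching games}
\label{sub:hyper}

For every nondecreasing $\gamma$, the equal sharing scheme $x_{S,i}=\gamma(S)/n$ is monotonic, and so gives an $n$-budget balanced GSP mechanism.
For hypergraph matching games this is nearly optimal.
The proof applies the interval property repeatedly, and doubles a guaranteed payment each time.

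\begin{theorem}
\label{thm:hyper}
For every integer $m\geq8$, there is a hypergraph matching game with $n=2m\lceil4\log_2m\rceil$ players for which every $\alpha$-budget balanced GSP mechanism has $\alpha>m/8=\Omega(n/\log n)$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil4\log_2m\rceil$, so that $2^\ell\geq m^2\ell$.
Take $\ell$ disjoint copies of $K_{m,m}$, called \emph{blocks}, and give weight $2^k$ to the edges of block $k$.
For every choice of one side from each block, add the union of the chosen sides as a hyperedge of weight $2^\ell$.
Suppose that a GSP mechanism is $\alpha$-budget balanced with $\alpha\leq m/8$.

We first choose a side $X_k$ of each block and a vertex $u_k$ on its opposite side.
Put $X_0=\emptyset$, and assume that $X_{k-1}$ has been chosen.
For every edge $uv$ of block $k$, we have $\gamma(X_{k-1}+u)=\gamma(X_{k-1}+v)=0$.
By Lemma \ref{lem:edge}, the players $u$ and $v$ together receive at least $2^k/\alpha$ in $X_{k-1}+u+v$.
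Sum over the $m^2$ edges and average over the $2m$ vertices.
This gives a vertex $u_k$, with opposite side $X_k$, such that
\begin{equation}
\label{eq:block}
\sum_{v\in X_k}x_{X_{k-1}+u_k+v,\;v}\ \geq\ \frac{m\,2^k}{2\alpha}\ \geq\ 2^{k+2}.
\end{equation}

Let $X=X_1\cup\dots\cup X_\ell$ and $U_k=X\cup\{u_1,\dots,u_k\}$.
The only hyperedges inside $U_k$ are $X$ and the block edges incident to $u_1,\dots,u_k$, and all of them meet $X$.
Hence $\gamma(U_\ell)<2^{\ell+1}$, and
\begin{equation}
\label{eq:small}
\gamma(S)<2^{k+1}\qquad\text{whenever } S\subseteq U_k\text{ and }X\not\subseteq S.
\end{equation}

We claim that for each $k=1,\dots,\ell$ there is $S_k\in[X,U_k]$ with $x_{S_k}(X_k)\geq2^{k+2}$.

For $k=1$, budget balance gives a player $z\in X$ with $x_{X,z}\geq2^\ell/(\alpha m\ell)\geq8$.
Apply Lemma \ref{lem:interval} to $[\emptyset,U_1]$ with this $z$, and let $S_1$ be the resulting coalition.
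Then $\gamma(S_1)\geq x_{S_1,z}\geq8$, so $X\subseteq S_1$ by \eqref{eq:small}.
All members of $X_1$ receive their best payoffs, so \eqref{eq:block} gives $x_{S_1}(X_1)\geq2^3$.

For $k\geq2$, let $S_k$ be given by Lemma \ref{lem:interval} for $[X_{k-1},U_k]$.
This interval contains $S_{k-1}$, so
\[
\gamma(S_k)\geq x_{S_k}(X_{k-1})\geq x_{S_{k-1}}(X_{k-1})\geq2^{k+1}.
\]
By \eqref{eq:small}, we have $X\subseteq S_k$.
The interval also contains every coalition appearing in \eqref{eq:block}.
Therefore $x_{S_k}(X_k)\geq2^{k+2}$, which proves the claim.

Taking $k=\ell$ yields $2^{\ell+2}\leq\gamma(S_\ell)\leq\gamma(U_\ell)<2^{\ell+1}$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec:dis}

In this paper, we ask how much is gained in matching games by replacing population monotonicity with the incentive property that motivates it.
For assignment games with arbitrary weights, the budget balance factor drops from linear to at most $2$.
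For general graphs with two weights, it drops to $\Theta(\sqrt n)$ and no further.
For hypergraph matching games, the worst-case gain is at most logarithmic.

The obstruction is not the emptiness of the core.
The fractional matching game on $G_{m,h}$ has a core allocation for every coalition, and its values lie between $\gamma$ and $\frac32\gamma$.
After rescaling bids and payments, Lemma \ref{lem:lower} therefore applies to it with $\frac16$ in place of $\frac14$.
The lower bounds do rely on the standard convention that indifferent players may collude.
If every colluder must gain strictly, as in \cite{MRS09}, then offering the players their marginal contributions one after another is already collusion-proof and exactly budget balanced.

Several questions remain open.
The main one is the correct factor for graphs with arbitrary weights, which lies between $\Omega(\sqrt n)$ and $n$.
A first step would be to decide whether the bound $O(n^{2/3})$ of Corollary \ref{cor:d} is tight for three weights.
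We also do not know whether the factor $2$ in Theorem \ref{thm:assign} can be lowered, or whether the logarithm in Theorem \ref{thm:hyper} can be removed.
Finally, our mechanisms come with no guarantee on social welfare, and the trade-off between welfare and budget balance deserves study.

\end{document}
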